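\documentclass[11pt,reqno]{amsart}

\usepackage[a4paper,hmargin=3cm,vmargin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\F{\mathbb{F}}
\newcommand\E{\mathbb{E}}
\newcommand\Co{\mathcal{C}^0}
\newcommand\sB{\mathcal{B}}
\newcommand\sK{\mathcal{K}}
\newcommand\e{\mathbf{e}}
\DeclareMathOperator\Tr{Tr}
\renewcommand\epsilon{\varepsilon}
\renewcommand\phi{\varphi}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem*{Thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Remark}[equation]{Remark}
\newtheorem{Examples}[equation]{Examples}

\begin{document}

\title{Uniform degree bounds for positive piecewise polynomials}
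\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A strictly positive continuous piecewise polynomial on a simplicial complex is a sum of squares weighted by the tent functions. We show that, if its degree and the ratio of its maximum to its minimum are bounded, the squares can be chosen of degree linear in the dimension $k$, however large the complex. Linear growth is necessary, even if all non-negative piecewise polynomials of degree at most $r$ are admitted as weights: for nearly constant functions of degree $r+1$, sums of squares of even degree $D\ge2$ suffice on all $k$-dimensional complexes if and only if $D+r\ge k+2$.
\end{abstract}

\maketitle

\section*{Introduction}

Let $\Delta$ be a finite simplicial complex of dimension $k\ge1$ with $m$ vertices, and let $\Co(\Delta)$ be the algebra of continuous functions on $\Delta$ that are polynomial on every simplex. By Billera \cite{Bil}, it is generated by the \emph{tent functions} $T_1,\dots,T_m$, where $T_i$ is piecewise linear, equals $1$ at the $i$-th vertex and vanishes at the others. Plaumann \cite{Pla} deduced from Putinar's positivstellensatz \cite{Put} that every strictly positive $F\in\Co(\Delta)$ can be written as $S_0+\sum_iS_iT_i$ with sums of squares $S_i$. For $k=1$, he represented every non-negative $F$ as $S+\sum S_{ij}T_iT_j$, with a degree bound that grows with the number of edges. For $k\ge2$, he noted that a theorem of Scheiderer \cite{Sch} forces any degree bound to involve further data, such as the minimum of $F$.

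\smallskip
We determine how the worst-case degree depends on the complex, once $\deg(F)$ and the ratio $\max F/\min F$ are fixed. The number of simplices can be eliminated altogether (Thm.~\ref{thm:Upper}):

\begin{Thm*}
For all $d\ge1$ and $\kappa>1$ there is a constant $C$ with the following property. If $\Delta$ is a simplicial complex of dimension $k\ge1$ and $F\in\Co(\Delta)$ satisfies $\deg(F)\le d$ and $1\le F\le\kappa$ on $\Delta$, then
\[
F=S_0+\sum_{i=1}^mS_iT_i
\]
with sums of squares $S_i$ in $\Co(\Delta)$ of degree at most $Ck$.
\end{Thm*}

\noindent Our main result is that the growth in $k$ cannot be reduced, not even by replacing the tent functions with any other generators of bounded degree. For nearly constant functions we find the exact threshold (Thm.~\ref{thm:Lower} and Thm.~\ref{thm:Upper}):

\begin{Thm*}
Let $k,r\ge1$ and let $D\ge2$ be even. The following are equivalent:
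\begin{enumerate}
\item $D+r\ge k+2$.
\item There exists $\kappa>1$ such that, on every simplicial complex $\Delta$ of dimension $k$, every $F\in\Co(\Delta)$ with $\deg(F)\le r+1$ and $1\le F\le\kappa$ has a representation
\[
F=\sum_\nu S_\nu g_\nu
\]
in which the $S_\nu$ are sums of squares of degree at most $D$ and the $g_\nu$ are products of at most $r$ tent functions.
\item The same holds when the $g_\nu$ are allowed to be arbitrary non-negative functions in $\Co(\Delta)$ of degree at most $r$.
\end{enumerate}
\end{Thm*}

\noindent The cases $r=1$ and $r=2$ cover the two kinds of representation in \cite{Pla}. The first needs degree at least $k+1$ for some piecewise quadratics, and the second needs degree at least $k$ for some piecewise cubics if $k\ge3$. In both cases the values of $F$ can be as close to $1$ as we please. The degree $r+1$ is the lowest in which (3) can fail, since otherwise $F$ is itself an admissible weight.

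\smallskip
Degree bounds in Putinar's theorem have mostly been studied for a fixed set with fixed constraints, as $\max F/\min F$ tends to infinity. Upper bounds are due to Nie and Schweighofer \cite{NS} and to Baldi and Mourrain \cite{BM}, among others, and lower bounds to Stengle \cite{Ste} and to Baldi and Slot \cite{BS}. Optimal rates were recently announced in \cite{Blo}; see also \cite{ZG}. The constants in these general upper bounds depend on the constraints, hence in our setting on $\Delta$, and the lower bounds say nothing about nearly constant functions. Lower bounds that are linear in the dimension are known on the Boolean cube (Grigoriev \cite{Gri}), where multiplying constraints does not help. On a simplicial complex it does: by the effective form of P\'olya's theorem \cite{PR,KLP}, products of tent functions give representations whose degree depends only on $d$ and $\kappa$. Our main result shows that no fixed number of factors achieves this for all $d$. We know of no earlier bounds for Plaumann's representation that are uniform over all complexes of a given dimension $k\ge2$.

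The lower bound uses the discrepancy estimate of Babai, Nisan and Szegedy \cite{BNS}, together with a signed variant of the clique weights of Feige and Krauthgamer \cite{FK} (see also \cite{BHK}). The way these weights split into squares is the reflection positivity of \cite{FLS}. The additional step that handles arbitrary non-negative generators is Lemma~\ref{lem:Local}. The upper bounds rest on a sum of squares inequality in the Stanley-Reisner ring of a skeleton of a simplex (Prop.~\ref{prop:Key}).

\section{Preliminaries}\label{sec:prelim}

The degree of $F\in\Co(\Delta)$ is the largest degree of its restriction to a simplex. Leading forms of squares cannot cancel on a simplex, so a sum of squares of degree at most $D$ involves only squares of degree at most $D$.

Put $[m]=\{1,\dots,m\}$. For $I=(i_1,\dots,i_d)\in[m]^d$, write $T^I=T_{i_1}\cdots T_{i_d}$. We say that $I$ \emph{spans a face} if the corresponding vertices lie in a common simplex; otherwise $T^I=0$. On each simplex, the tent functions of its vertices are the barycentric coordinates. In particular $\sum_iT_i=1$, and for $d\ge1$ every $F$ of degree at most $d$ is given on each simplex by a unique form of degree $d$ in these coordinates. The forms agree on common faces. Hence there is a unique expression
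\begin{equation}\label{eq:Form}
F=\sum_{I\in[m]^d}a(I)T^I
\end{equation}
in which $a$ is symmetric and $a(I)=0$ unless $I$ spans a face.

\begin{Def}
Let $r\ge1$ and let $D$ be even. We denote by $M_{r,D}$ the set of finite sums of terms $s^2g$ with $s\in\Co(\Delta)$ of degree at most $D/2$ and $g$ a product of at most $r$ tent functions. The larger cone $M^+_{r,D}$ is obtained by admitting all non-negative $g\in\Co(\Delta)$ of degree at most $r$. Finally, $\sB_d$ is the set of all $\sum_{I\in[m]^d}a(I)T^I$ with arbitrary coefficients $a(I)\in[-1,1]$.
\end{Def}

The following lemma is P\'olya's theorem with a bound that is free of the number of variables, as in \cite{PR,KLP}. We include the proof for complexes. Unit vectors are denoted by $\e_i$.

\begin{Lemma}\label{lem:Polya}
Let $F\in\Co(\Delta)$ have degree at most $d$, where $d\ge1$.
\begin{enumerate}
\item If $|F|\le1$ on $\Delta$, then $|a(I)|\le6^d$ in \eqref{eq:Form}.
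\item If $1\le F\le\kappa$ on $\Delta$ and $N\ge2\cdot6^dd^2\kappa$, then $F=\frac\kappa2\bigl(1+\frac1\kappa-G\bigr)$ for some $G\in\sB_N$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Let $f$ be the form with coefficients $a$, and let $I$ span a face. By polarization,
\[
d!\,a(I)=\sum_{A\subset[d]}(-1)^{d-|A|}f\Bigl(\sum_{c\in A}\e_{i_c}\Bigr).
\]
Each term is at most $d^d$ in absolute value, and $(2d)^d/d!\le6^d$.

(2) For $I\in[m]^N$, let $a_N(I)$ be the mean of $a(i_{c_1},\dots,i_{c_d})$ over all $c\in[N]^d$ with distinct entries. Then $F=\sum_Ia_N(I)T^I$. If $I$ spans a face, the mean over all $c\in[N]^d$ is $f(\frac1N\sum_c\e_{i_c})$, which is a value of $F$. The proportion of tuples $c$ with a repeated entry is at most $\binom d2/N$. By (1), the two means therefore differ by at most $6^d\kappa d^2/N\le\frac12$, so that $\frac12\le a_N(I)\le\kappa+\frac12$. Give $G$ the coefficients $1+\frac1\kappa-\frac2\kappa a_N(I)$ for these $I$, and $0$ for the others.
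\end{proof}

We write $f\preceq g$ if $g-f$ is a sum of squares.

\begin{Thm}[Hurwitz \cite{Hur}]\label{thm:Hurwitz}
If $\beta_1,\dots,\beta_m$ are non-negative integers with even sum $R\ge2$, then $y^\beta\preceq\sum_i\frac{\beta_i}{R}y_i^R$ in $\R[y_1,\dots,y_m]$. In particular, $u^R-Ru+R-1$ is a sum of squares in $\R[u]$.
\end{Thm}

Our examples are built from the following signs. Fix $r\ge1$ and put $p=r+1$. Let $m$ be a power of $2$, let $\F$ be the field with $m$ elements and $\Tr\colon\F\to\F_2$ the trace, and define
\[
H(i_1,\dots,i_p)=(-1)^{\Tr(i_1\cdots i_p)}.
\]
Given a tuple $I\in\F^j$, we call the $p$-element subsets $\tau\subset[j]$ of its positions \emph{edges}, and write $I_\tau$ for the corresponding subtuple. For a set $\Gamma$ of edges, put $H_\Gamma(I)=\prod_{\tau\in\Gamma}H(I_\tau)$. The symbol $\E$ denotes the mean over independent, uniformly distributed indices in $\F$. The next lemma is a standard consequence of the method of \cite{BNS}.

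\begin{Lemma}\label{lem:Disc}
Let $\eta=(r/m)^{1/2^p}$ and $\tau\in\Gamma$.
\begin{enumerate}
\item If $\Theta\colon\F^j\to[-1,1]$ does not depend on $i_a$ for some $a\in\tau$, then $|\E\,H_\Gamma\Theta|\le\eta$.
\item Let $u,v$ map $\F^j$ to the unit ball of a Euclidean space. If there are distinct $a,c\in\tau$ such that $u$ does not depend on $i_a$ and $v$ does not depend on $i_c$, then $|\E\,H_\Gamma\langle u,v\rangle|\le\sqrt\eta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $f_1,\dots,f_p\colon\F^p\to[-1,1]$ be such that $f_a$ does not depend on $i_a$. Applying the Cauchy-Schwarz inequality once for each variable gives
\[
|\E\,Hf_1\cdots f_p|^{2^p}\le\E\prod_{\omega\in\{0,1\}^p}H(i_{1,\omega_1},\dots,i_{p,\omega_p})=\E\,(-1)^{\Tr\prod_a(i_{a,0}+i_{a,1})}.
\]
The last mean is the probability that one of the first $r$ factors $i_{a,0}+i_{a,1}$ is zero. Thus $|\E\,Hf_1\cdots f_p|\le\eta$.

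We may assume $\tau=[p]$ and fix all indices outside $\tau$. Every other edge misses an element of $\tau$, so $H_\Gamma$ has the form $Hf_1\cdots f_p$. This gives (1). For (2), let $a=1$ and $c=2$, and let a prime indicate that $i_1$ is replaced by an independent copy $i_1'$. Then
\[
|\E\,H_\Gamma\langle u,v\rangle|^2\le\E_{i_2,\dots,i_p}\bigl|\E_{i_1}H_\Gamma v\bigr|^2=\E\,H_\Gamma H_\Gamma'\langle v,v'\rangle.
\]
For fixed $i_1'$, the factor $H_\Gamma'$ does not depend on $i_1$ and $\langle v,v'\rangle$ does not depend on $i_2$. Hence the right-hand side is at most $\eta$.
\end{proof}

\section{Lower bounds in $\Co(\Delta)$}\label{sec:lower}

\begin{Thm}\label{thm:Lower}
Let $r\ge1$, let $D\ge2$ be even and let $\lambda>1$. The following holds for every sufficiently large power $m$ of $2$. Let $\Delta$ be a simplicial complex with vertices indexed by $\F$, in which any $D+r$ vertices span a face. Then
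\[
G=\sum_{I\in\F^{r+1}}H(I)T^I
\]
satisfies $|G|\le1$ on $\Delta$, but $\lambda-G\notin M^+_{r,D}$.
\end{Thm}

\begin{Remark}\label{rem:Skeleton}
If $D+r\le k+1$, we may take for $\Delta$ the $k$-skeleton of the simplex with $m$ vertices. Given $\kappa>1$, put $\lambda=\frac{\kappa+1}{\kappa-1}$. Then $F=(\lambda-G)/(\lambda-1)$ takes its values in $[1,\kappa]$ and does not lie in $M^+_{r,D}$. This is the implication (3)$\Rightarrow$(1) in the introduction.
\end{Remark}

The proof uses a functional that imitates evaluation at a point with a few large coordinates and many tiny ones. The tiny coordinates are correlated in groups of $r+1$, which makes $G$ large, while a weight of degree $r$ never involves a whole group. Two difficulties remain: a weight may be concentrated on a few vertices, and the form that represents it may be negative outside $\Delta$. Both are handled by a lemma on polynomials in a bounded number of variables.

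Put $n=D/2$, $\mu=n+r$ and $V=[\mu+r]$, and take variables $\xi=(\xi_a)_{a\in V}$. Let $\|\cdot\|$ be the Euclidean norm of the coefficient vector of a polynomial. Let $\sK$ be the closed cone of forms $g\in\R[\xi]$ of degree $r$ that are non-negative at all $\xi\ge0$ with at most $\mu$ non-zero coordinates. By $\phi=(\phi_A)$ we denote a family of polynomials in $\xi$ of degree at most $n$, indexed by the sets $A\subset V$ with $|A|\le r$, and we put $\|\phi\|^2=\sum_A\|\phi_A\|^2$. Write $\partial_A=\prod_{a\in A}\partial/\partial\xi_a$. For $B\subset V$, let $\int_Bf$ be the integral of $f$ over $[0,1]^B$, with the other variables set to zero, so that $\int_\emptyset f=f(0)$. Given $0<\theta<1$, put $\delta=\theta^{\mu+1}$ and
\begin{align*}
\Phi(g,\phi)&=\sum_{A,B}\frac{(|V|-|A|-|B|)!}{|V|!}\,\delta^{|A|}\theta^{|B|}\int_B(\partial_Ag)\,\phi_A^2,\\
Z(g,\phi)&=\sum_A\sum_{a\in A}\bigl\|g|_{\xi_a=0}\bigr\|\cdot\bigl\|(\phi_A-\phi_{A\setminus a})|_{\xi_a=0}\bigr\|^2.
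\end{align*}
The first sum runs over disjoint $A,B\subset V$ with $|A|\le r$ and $|B|\le\mu$.

\begin{Lemma}\label{lem:Local}
There exists $\theta\in(0,1)$, depending only on $n$ and $r$, with the following property. For every $\epsilon>0$ there is a constant $C_\epsilon$ such that
\[
\Phi(g,\phi)\ge-\epsilon\|g\|\,\|\phi\|^2-C_\epsilon Z(g,\phi)
\]
for all $g\in\sK$ and all $\phi$.
\end{Lemma}

\begin{proof}
Both $\Phi$ and $Z$ are continuous, and positively homogeneous of degree $1$ in $g$ and of degree $2$ in $\phi$. So we may restrict to the compact set $\|g\|=\|\phi\|=1$. It suffices to show that $Z=0$ implies $\Phi\ge0$, for then $Z$ is bounded away from zero on the compact subset where $\Phi\le-\epsilon$.

Assume that $Z(g,\phi)=0$, and let $U$ be the set of all $a\in V$ such that $\xi_a$ divides $g$. Note that $|U|\le r$. Fix $A_0\subset U$. We show that the terms of $\Phi$ with $A\cap U=A_0$ have a non-negative sum. Let $g_0$ and $\phi_0$ arise from $g/\prod_{a\in A_0}\xi_a$ and from $\phi_{A_0}$ by setting $\xi_a=0$ for all $a\in A_0$. Write $A=A_0\cup A_1$ with $A_1\cap U=\emptyset$. For $a\in A_1$ we have $g|_{\xi_a=0}\neq0$. Since $Z=0$, we can remove the elements of $A_1$ one at a time and find that $\phi_A=\phi_{A_0}$ wherever all $\xi_a$ with $a\in A_1$ vanish. For $B$ disjoint from $A$, it follows that
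\[
\int_B(\partial_Ag)\,\phi_A^2=\int_B(\partial_{A_1}g_0)\,\phi_0^2.
\]

Put $\mu_0=\mu-|A_0|$. Letting the variables in $A_0$ tend to zero from above shows that $g_0$ is non-negative at all $\xi\ge0$ with at most $\mu_0$ non-zero coordinates. Hence the terms with $A_1=\emptyset$ and $|B|\le\mu_0$ are non-negative. Moreover,
\[
\sum_{B\subset V\setminus A_0,\ |B|=\mu_0}\ \int_Bg_0\phi_0^2\ \ge\ c\,\|g_0\|\,\|\phi_0\|^2
\]
with $c>0$ depending only on $n$ and $r$. Indeed, if the left-hand side is zero, then $g_0\phi_0$ vanishes on all coordinate subspaces of $\R^{V\setminus A_0}$ of dimension $\mu_0$. Its degree is at most $\mu_0$, so $g_0=0$ or $\phi_0=0$. The inequality now follows by compactness.

Each remaining term has $|B|>\mu_0$ or $A_1\neq\emptyset$, and $\delta\le\theta^{\mu_0+1}$. The sum in question is therefore at least
\[
\delta^{|A_0|}\,\|g_0\|\,\|\phi_0\|^2\,\bigl(c'\theta^{\mu_0}-C'\theta^{\mu_0+1}\bigr),
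\]
where $c',C'>0$ depend only on $n$ and $r$. This is non-negative for small $\theta$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:Lower}]
We have $|G|\le\sum_IT^I=1$. Put $p=r+1$ and $N=D+r$. Take $\theta$ and $\delta$ from the lemma, and define $t>0$ by
\[
t\delta^p=(\lambda+1)(\mu+1)^p+1.
\]
Suppose that for arbitrarily large $m$ there is a representation $\lambda-G=\sum_\nu g_\nu s_\nu^2$ in $M^+_{r,D}$. The symbols $O(1)$ and $o(1)$ refer to $m\to\infty$. All such estimates depend only on $n$, $r$ and $\lambda$, and not on the representation or its length.

By \eqref{eq:Form}, we may regard $G$, $g_\nu$ and $s_\nu$ as forms of degrees $p$, $r$ and $n$ in variables $X_i$, $i\in\F$. Put $\ell=\sum_iX_i$. Since any $N$ vertices span a face, the uniqueness in \eqref{eq:Form} gives an identity of polynomials
\[
P:=\lambda\ell^N-G\ell^{N-p}=\sum_\nu g_\nu s_\nu^2.
\]
Let $\Omega$ be the set of all $x\in\R^\F$ with $x\ge0$, $\ell(x)\le\mu$ and at most $\mu$ non-zero coordinates. For $I\in\F^j$, put $\partial_I=\partial^j/\partial X_{i_1}\cdots\partial X_{i_j}$. For $b\in\F^V$ and $f\in\R[X]$, put $f^b(\xi)=f(\sum_{a\in V}\xi_a\e_{b_a})$. Then $g_\nu^b\in\sK$, because $\mu\le N$.

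\smallskip
\emph{Step 1: The representation is bounded.} Let $\alpha(g)$ be one coefficient of a form $g$ of degree $r$, and $\beta(s)$ one coefficient of a form $s$ of degree $n$. The two monomials are supported on a common face $\sigma$ with $\mu$ vertices. By compactness, if $g\ge0$ on $\sigma$, then the mean value of $gs^2$ on $\sigma$ is at least $c\,\|g|_\sigma\|\,\|s|_\sigma\|^2$, with $c>0$ depending only on $n$ and $r$. As $\lambda-G\le\lambda+1$, summing over $\nu$ yields
\begin{equation}\label{eq:Bounded}
\sum_\nu|\alpha(g_\nu)|\,\beta(s_\nu)^2=O(1).
\end{equation}
This remains true if $\alpha$ and $\beta$ are linear combinations of $O(1)$ coefficients with factors $O(1)$. In particular, it applies to the values of $\partial_Kg_\nu$ and $\partial_Is_\nu$ at points of $\Omega$, and to the coefficients of $g_\nu^b$ and $(\partial_Is_\nu)^b$.

\smallskip
\emph{Step 2: An operator that makes $P$ negative.} For $I\in\F^j$ and $f\in\R[X]$, define
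\[
w(I)=\prod_\tau\bigl(1+tH(I_\tau)\bigr)=\sum_\Gamma t^{|\Gamma|}H_\Gamma(I),\qquad
\Lambda f=\sum_{j\ge0}\frac{\delta^j}{j!}\,\E_{I\in\F^j}\,w(I)\,\partial_If,
\]
where $\tau$ runs over all edges in $[j]$ and $\Gamma$ over all sets of edges. The function $w$ is symmetric, so the Leibniz rule gives
\begin{equation}\label{eq:Leibniz}
\Lambda(f_1f_2)=\sum_{j_1,j_2}\frac{\delta^{j_1+j_2}}{j_1!\,j_2!}\,\E_{K\in\F^{j_1},\,I\in\F^{j_2}}\,w(K,I)\,\partial_Kf_1\,\partial_If_2,
\end{equation}
and similarly for three factors.

Let $x\in\Omega$. We expand $w$ in $(\Lambda P)(x)$, using \eqref{eq:Leibniz} for $G\cdot\ell^{N-p}$. By Taylor's formula, the terms with $\Gamma=\emptyset$ add up to $P(x+\delta z)$, where $z=(\frac1m,\dots,\frac1m)$. Now let $\Gamma\neq\emptyset$. The derivatives of powers of $\ell$ do not depend on the values of the indices, and $\partial_KG(x)=O(1)$. If $K$ has length less than $p$, every edge contains a position outside $K$. These terms, and those coming from $\ell^N$, are thus $o(1)$ by Lemma~\ref{lem:Disc}(1). If $K$ has length $p$, then $\partial_KG=p!\,H(K)$. Since $H^2=1$, the mean of $H(K)H_\Gamma(K,I)$ is $1$ when $\Gamma$ consists of the single edge occupied by $K$, and $o(1)$ otherwise. Altogether,
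\[
(\Lambda P)(x)=P(x+\delta z)-t\delta^p(\ell(x)+\delta)^{N-p}+o(1).
\]
We have $P(x+\delta z)\le(\lambda+1)(\ell(x)+\delta)^N$. By the choice of $t$,
\begin{equation}\label{eq:Negative}
(\Lambda P)(x)\le-\delta^{N-p}+o(1)\quad\text{uniformly for }x\in\Omega.
\end{equation}

\smallskip
\emph{Step 3: Splitting into squares.} For a tuple $K$ of length at most $r$, put
\[
\psi_{\nu,K}=\sum_{j=0}^n\frac{\delta^j}{j!}\,\E_{I\in\F^j}\,w(K,I)\,\partial_Is_\nu\ \in\R[X].
\]
By the Leibniz rule, $(\Lambda P)(x)$ is also a linear combination of the means
\[
\E_{K,I,J}\ w(K,I,J)\sum_\nu\partial_Kg_\nu(x)\,\partial_Is_\nu(x)\,\partial_Js_\nu(x),
\]
where $K$ has length at most $r$, and $I,J$ have length at most $n$. The sum over $\nu$ is the inner product of the vectors with entries $\pm|\partial_Kg_\nu(x)|^{1/2}\partial_Js_\nu(x)$ and $|\partial_Kg_\nu(x)|^{1/2}\partial_Is_\nu(x)$. The first does not depend on $I$, the second does not depend on $J$, and both have norm $O(1)$ by \eqref{eq:Bounded}. By Lemma~\ref{lem:Disc}(2), every $\Gamma$ with an edge that meets the positions of both $I$ and $J$ contributes $o(1)$. No edge fits inside $K$, so the remaining terms of $w(K,I,J)$ add up to $w(K,I)w(K,J)$. Hence, uniformly on $\Omega$,
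\begin{equation}\label{eq:Split}
\Lambda P=\sum_\nu\sum_{j=0}^r\frac{\delta^j}{j!}\,\E_{K\in\F^j}\,(\partial_Kg_\nu)\,\psi_{\nu,K}^2+o(1).
\end{equation}

\smallskip
\emph{Step 4: Averaging over $\Omega$.} The functional
\[
L(f)=\sum_{h=0}^\mu\frac{\theta^h}{h!}\,\E_{b\in\F^V}\int_{[h]}f^b
\]
is integration against a positive measure on $\Omega$ of total mass between $1$ and $3$. For $b\in\F^V$, let $\phi_\nu^b$ be the family with members $(\psi_{\nu,b_A})^b$, where $b_A$ is the subtuple of $b$ indexed by $A$. The chain rule gives $\partial_A(g_\nu^b)=(\partial_{b_A}g_\nu)^b$. If $A$ and $B$ are disjoint, then $b_A$ and $b_B$ are independent, and there are $|V|!/\bigl(j!\,h!\,(|V|-j-h)!\bigr)$ such pairs with $|A|=j$ and $|B|=h$. Therefore \eqref{eq:Split} implies
\[
L(\Lambda P)=\E_b\sum_\nu\Phi(g_\nu^b,\phi_\nu^b)+o(1).
\]
We estimate the two error terms in Lemma~\ref{lem:Local}. By \eqref{eq:Bounded} and $w=O(1)$, we have $\sum_\nu\|g_\nu^b\|\,\|\phi_\nu^b\|^2=O(1)$. Next, we claim that
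\[
\E_b\sum_\nu Z(g_\nu^b,\phi_\nu^b)=o(1).
\]
Fix $a\in A$. The difference $w(b_A,I)-w(b_{A\setminus a},I)$ is the sum of $t^{|\Gamma|}H_\Gamma(b_A,I)$ over those $\Gamma$ that have an edge containing $a$. Expanding the square in $Z$, we obtain a combination of $O(1)$ means, with factors $O(1)$, of the form
\[
\E_{b,I,J}\ H_\Gamma(b_A,I)\,H_{\Gamma'}(b_A,J)\,\Theta(b,I,J),
\]
where $\Gamma$ has an edge containing $a$ and
\[
\Theta=\sum_\nu\bigl\|g_\nu^b|_{\xi_a=0}\bigr\|\,\bigl\langle(\partial_Is_\nu)^b|_{\xi_a=0},\,(\partial_Js_\nu)^b|_{\xi_a=0}\bigr\rangle.
\]
As sets of edges on the positions of $(b,I,J)$, the sets $\Gamma$ and $\Gamma'$ are disjoint, because $|A|<p$. Thus $H_\Gamma H_{\Gamma'}=H_{\Gamma\cup\Gamma'}$. The function $\Theta$ does not depend on $b_a$, and it is $O(1)$ by \eqref{eq:Bounded} and the Cauchy-Schwarz inequality. Lemma~\ref{lem:Disc}(1) proves the claim.

Lemma~\ref{lem:Local} now gives $L(\Lambda P)\ge-\epsilon\cdot O(1)-(1+C_\epsilon)\cdot o(1)$ for every $\epsilon>0$. On the other hand, $L(\Lambda P)\le-\delta^{N-p}+o(1)$ by \eqref{eq:Negative}. Taking $\epsilon$ small and then $m$ large, we reach a contradiction.
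\end{proof}

\section{Upper bounds in $\Co(\Delta)$}\label{sec:upper}

The first part of the next theorem restates the first theorem of the introduction. The second part is the implication (1)$\Rightarrow$(2) of the main result. Since (2)$\Rightarrow$(3) is trivial, it completes the proof of that result. For an even integer $R$ and $1\le q<R$, put
\[
\gamma(R,q)=\Bigl(\frac{5R}{q}\Bigr)^{4q/j_0},\qquad\text{where }j_0=\max\{2,R-q-1\}.
\]

\begin{Thm}\label{thm:Upper}
Let $\Delta$ be a simplicial complex of dimension $k\ge1$, and let $F\in\Co(\Delta)$ satisfy $1\le F\le\kappa$ on $\Delta$.
\begin{enumerate}
\item If $\deg(F)\le d$, then $F\in M_{1,Ck}$, where the even integer $C$ depends only on $d$ and $\kappa$.
\item Let $r\ge1$, let $D\ge2$ be even with $D+r\ge k+2$, and put
\[
\lambda=\gamma\bigl(D,\max\{1,k+1-r\}\bigr)+\tbinom{r+1}2.
\]
If $\deg(F)\le r+1$ and $\kappa\le1+1/(6^{r+1}\lambda)$, then $F\in M_{r,D}$.
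\end{enumerate}
\end{Thm}

\begin{Remark}
We have not tried to optimize the dependence of $C$ on $d$ and $\kappa$, nor do we estimate the number of vertices needed in Thm.~\ref{thm:Lower}.
\end{Remark}

Call a vector $\beta$ of non-negative integers \emph{even} if all its entries are even. For even $R$ and $y=(y_1,\dots,y_m)$, consider the sum of squares
\[
W_R(y)=2^{-m}\sum_{\omega\in\{\pm1\}^m}(\omega\cdot y)^R=\sum_{\beta\text{ even},\ |\beta|=R}\binom R\beta y^\beta.
\]

\begin{Lemma}\label{lem:W}
For even $R\ge2$, we have $1-W_R(T)\in M_{1,R}$.
\end{Lemma}

\begin{proof}
Let $u=\omega\cdot T$. Both $1+u$ and $1-u$ are non-negative combinations of tent functions. Average the identity
\[
1-u^R=\tfrac12\bigl((1-u)^2(1+u)+(1+u)^2(1-u)\bigr)\bigl(1+u^2+\cdots+u^{R-2}\bigr)
\]
over $\omega$.
\end{proof}

If a real vector $y$ has at most $q$ non-zero entries, then $(\sum_iy_i)^R\le2^qW_R(y)$. The next proposition certifies a slightly weaker inequality by squares, as soon as $R>q$, with a constant that does not depend on $m$.

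\begin{Prop}\label{prop:Key}
Let $R$ be even, $1\le q<R$ and $\gamma=\gamma(R,q)$. Modulo the ideal of $\R[y_1,\dots,y_m]$ generated by all products of $q+1$ distinct variables,
\[
\gamma^RW_R(y)-(y_1+\cdots+y_m)^R
\]
is a sum of squares of forms of degree $R/2$.
\end{Prop}

\begin{proof}
We work modulo this ideal, and all squares will be squares of forms of degree $R/2$. Put $\ell=\sum_iy_i$, $\rho=R/q>1$ and
\[
\Psi_j=\sum_{|\alpha|=j}\binom j\alpha\prod_{i=1}^m(1-\alpha_i)\cdot y^\alpha.
\]
From $\sum_a(1-a)u^a/a!=(1-u)\exp(u)$ we obtain
\[
\sum_{j\ge0}\Psi_j\frac{z^j}{j!}=\exp(z\ell)\prod_{i=1}^m(1-zy_i)=\exp(z\ell)\sum_{a=0}^q(-z)^a\pi_a,
\]
where $\pi_a$ is the $a$-th elementary symmetric polynomial. Thus, for $0\le j\le R$,
\[
\ell^{R-j}\Psi_j=\sum_{a=0}^q(-1)^aj(j-1)\cdots(j-a+1)\,\pi_a\ell^{R-a}.
\]
The right-hand side is a polynomial in $j$ of degree at most $q$, with value $\ell^R$ at $j=0$. Lagrange interpolation at the positive integers $R-q,\dots,R$ gives
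\begin{equation}\label{eq:Interpolation}
\ell^R=\sum_{j=R-q}^Rc_j\,\ell^{R-j}\Psi_j,\qquad|c_j|\le\frac{R^q}{(R-j)!\,(q-R+j)!}\le\frac{(2R)^q}{q!}\le(6\rho)^q.
\end{equation}

A vector $\alpha$ that contributes to the right-hand side is non-zero, has at most $q$ non-zero entries, and has no entry equal to $1$. Let $j=|\alpha|$. Round half of the odd entries of $\alpha$ up and the others down, with one more rounded up if $j$ is odd. This yields an even vector $\beta$, and $\beta'=2\alpha-\beta$ is even as well. Both have the same support as $\alpha$, and $j_0\le|\beta'|\le|\beta|\le R$. Completing the square,
\[
\pm\,\ell^{R-j}y^\alpha\preceq\tfrac12\bigl(\ell^{R-|\beta|}y^\beta+\ell^{R-|\beta'|}y^{\beta'}\bigr).
\]
Each of $|\prod_i(1-\alpha_i)|$ and $\beta!/\alpha!$ is at most $\prod_i(1+\alpha_i)\le(1+\rho)^q$, and $j!/|\beta|!\le R\le(1+\rho)^q$. Hence
\[
\binom j\alpha\Bigl|\prod_i(1-\alpha_i)\Bigr|\le(2\rho)^{3q}\binom{|\beta|}\beta,
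\]
and likewise for $\beta'$. A given even vector arises as $\beta$ or $\beta'$ from at most $3^q$ vectors $\alpha$, because the support is preserved. So \eqref{eq:Interpolation} implies
\[
\ell^R\preceq(144\rho^4)^q\sum_{j_0\le j\le R,\ j\text{ even}}\ell^{R-j}W_j.
\]
By Thm.~\ref{thm:Hurwitz}, $\ell^{R-j}(\gamma u)^j\preceq\ell^R+\gamma^Ru^R$ for $u=\omega\cdot y$. Averaging over $\omega$ gives $\ell^{R-j}W_j\preceq\gamma^{-j_0}(\ell^R+\gamma^RW_R)$ for each $j$ in the sum. The sum has at most $2^q$ terms, and $\gamma^{j_0}=(625\rho^4)^q\ge2\cdot2^q(144\rho^4)^q$. We conclude that $\ell^R\preceq\frac12(\ell^R+\gamma^RW_R)$, which is the assertion.
\end{proof}

\begin{Cor}\label{cor:Ball}
Let $\Delta$ have dimension $k$, let $R>k+1$ be even and put $\gamma=\gamma(R,k+1)$. Then $\gamma^N-G\in M_{1,RN}$ for all $N\ge1$ and all $G\in\sB_N$.
\end{Cor}

\begin{proof}
Put $W=W_R(T)$. We show by induction on $N\ge0$ that $G^R\preceq(\gamma^RW)^N$ in $\Co(\Delta)$. For $N=0$, the function $G$ is a constant in $[-1,1]$. For $N\ge1$, write $G=\sum_iT_iG_i$ with $G_i\in\sB_{N-1}$. Any product of $k+2$ of the functions $y_i=T_iG_i$ with distinct indices is zero. By the proposition, Thm.~\ref{thm:Hurwitz} and the induction hypothesis,
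\[
G^R\preceq\gamma^R\sum_\beta\binom R\beta T^\beta\prod_iG_i^{\beta_i}
\preceq\gamma^R\sum_\beta\binom R\beta T^\beta\sum_i\frac{\beta_i}RG_i^R
\preceq(\gamma^RW)^N,
\]
where $\beta$ runs over the even vectors with $|\beta|=R$, so that $T^\beta=\prod_iT_i^{\beta_i}$ is a square.

Now let $u=G/\gamma^N$. Then
\[
R(1-u)=(u^R-Ru+R-1)+(W^N-u^R)+(1-W)(1+W+\cdots+W^{N-1}).
\]
The first two summands are sums of squares of degree at most $RN$. The third lies in $M_{1,RN}$ by Lemma~\ref{lem:W}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:Upper}]
(1) By Lemma~\ref{lem:Polya}(2), $F=\frac\kappa2(1+\frac1\kappa-G)$ with $G\in\sB_N$, where $N$ depends only on $d$ and $\kappa$. Choose an even integer $\rho\ge4$ with $(5\rho)^{8N/\rho}\le1+\frac1\kappa$. Put $q=k+1$ and $R=\rho q$. Then $R-q-1\ge R/2$, so $\gamma(R,q)^N\le1+\frac1\kappa$. Cor.~\ref{cor:Ball} gives $F\in M_{1,RN}$, and we may take $C=2\rho N$.

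(2) Put $q=\max\{1,k+1-r\}<D$ and $\gamma=\gamma(D,q)$. By Lemma~\ref{lem:Polya}(1), the function $G=\lambda(1-F)$ lies in $\sB_{r+1}$. We must show that $\lambda-G\in M_{r,D}$. Write $G=\sum_Ia(I)T^I=G'+G''$ with $|a(I)|\le1$, where $G'$ collects the terms in which $I$ has a repeated entry.

The function $\binom{r+1}2W_2(T)=\binom{r+1}2\sum_iT_i^2$ is the sum of all $T^I$, $I\in[m]^{r+1}$, each counted once for every pair of equal entries of $I$. Hence $\binom{r+1}2W_2(T)-G'$ is a non-negative combination of terms $T_i^2T^J$ with $J\in[m]^{r-1}$. With Lemma~\ref{lem:W}, this gives $\binom{r+1}2-G'\in M_{r,2}$.

Write $G''=\gamma\sum_{K\in[m]^r}T^Ku_K$. Here $u_K=0$ if $K$ has a repeated entry, and otherwise $\gamma u_K=\sum_jy_j$, with $y_j=a(K,j)T_j$ for $j$ not occurring in $K$ and $y_j=0$ for the other $j$. In the latter case, $T^K$ annihilates every product of $q+1$ of the $y_j$ with distinct indices, since $r+q+1\ge k+2$. Also $W_D(y)\preceq W:=W_D(T)$. By Prop.~\ref{prop:Key}, we thus have $T^K(W-u_K^D)\in M_{r,D}$, and this is trivially true if $u_K=0$. Since $\sum_KT^K=1$,
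\[
D\Bigl(1-\frac{G''}\gamma\Bigr)=\sum_KT^K\bigl(u_K^D-Du_K+D-1\bigr)+\sum_KT^K\bigl(W-u_K^D\bigr)+(1-W).
\]
All three summands lie in $M_{r,D}$. So $\gamma-G''\in M_{r,D}$, and adding $\binom{r+1}2-G'$ finishes the proof.
\end{proof}

\begin{Examples}
\begin{enumerate}
\item For $r=1$, the matrix $(H(i,j))$ is a Hadamard matrix, and the function in Thm.~\ref{thm:Lower} is
\[
\sum_{i,j\in\F}\bigl(\lambda-(-1)^{\Tr(ij)}\bigr)T_iT_j.
\]
It is visibly a positive combination of the products $T_iT_j$. On a graph, the identity $T_iT_j=T_i^2T_j+T_j^2T_i$ for $i\neq j$, recorded in \cite{Pla}, turns this into a representation in $M_{1,2}$. On the $k$-skeleton of a large simplex, with $k\ge2$, every representation $S_0+\sum_iS_iT_i$ has some $S_i$ of degree greater than $k$.

\item The lower bound in (1) is almost attained with a value of $\kappa$ that does not depend on $k$. Let $\epsilon>0$, and let $D$ be the least even integer with $D\ge(1+\epsilon)k+1$. Then $\gamma(D,k)\le(20+5\epsilon)^{4/\epsilon}$. By Thm.~\ref{thm:Upper}(2), there is $\kappa>1$ depending only on $\epsilon$ such that every piecewise quadratic with values in $[1,\kappa]$, on any complex of any dimension $k\ge1$, equals $S_0+\sum_iS_iT_i$ with sums of squares of degree at most $(1+\epsilon)k+3$.

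\item Linear growth also occurs for triangulations of a single simplex in $\R^k$. The cyclic polytope of dimension $k+1$ with $m$ vertices is simplicial, and any $\lfloor(k+1)/2\rfloor$ of its vertices span a face. Its Schlegel diagram is a triangulation of a $k$-simplex with the same property (see \cite[Lectures 0 and 5]{Zie}). Thm.~\ref{thm:Lower} applies to these triangulations whenever $D+r\le\lfloor(k+1)/2\rfloor$.
\end{enumerate}
\end{Examples}

\end{document}
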